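# Minimax regret of module selection for pilot training: a $T^{4/7}$ law

Claude

*Autonomous unpublished manuscript*

## 1. Background

Time on a full flight simulator is scarce, so a session contains only $K$ of the $m$ available training modules. The manuscript *Module design for pilots training with full flight simulator* (Anonymous n.d.) seeks the session that minimizes the expected lowest score. Scores are jointly normal with known covariance, and their means are learned from $T$ successive pilots. Its Theorem 1, as it appears in the proof in its Section 6, gives regret bounds with leading terms

$$2136\,\sigma^2K\sum_i\frac{\ln T}{\Delta_{i,\min}}\qquad\text{and}\qquad 93\,\sigma\sqrt{mKT\ln T}.$$

The argument follows Kveton et al. (2015) and Chen et al. (2016).

The rate to beat is really $\sqrt{mT}$. The objective is Lipschitz in the supremum norm of the means, and for such objectives the analysis of Chen et al. (2013) gives $\tilde O(\sqrt{mT})$. Merlis and Mannor (2019) and Liu et al. (2022) remove polynomial factors of $K$ under other smoothness conditions. Hu and Ghuge (2026) obtain $O(\sqrt{mT}\ln^{3/2}(mT))$ for the expected maximum of independent bounded variables with unknown laws.

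This paper determines the minimax regret of the Gaussian problem up to logarithmic factors. Apart from the cost of trying each module once, it is

$$\sigma\min\left\{(m/K)^{3/7}\,T^{4/7},\ \sqrt{mT}\right\}.$$

Longer sessions therefore make learning easier. The rate $\sqrt{mT}$ is too large by a factor $(mK^6/T)^{1/14}$ until $T$ reaches $mK^6$. For well-conditioned covariance matrices the rate is $\sigma\sqrt{mT/K}$ at every horizon.

The method explores in the least valuable slots of a good session and uses the other slots as control variates. Both ingredients have precedents. Bhaskara et al. (2023) and Guan (2026) explore with extra probes, but they compete with the best single arm rather than the best $K$-set. Xie et al. (2016), Verma and Hanawal (2021) and Saad et al. (2023) use correlation to reduce variance in sequential sampling. Degenne and Perchet (2016) treat semi-bandits with known covariance and linear rewards.

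## 2. Problem Formulation

A *session* is a set $S\subseteq[m]$ of size $K$. The score vectors $Y_1,Y_2,\dots$ are independent with law $\mathcal N(\mu,\Lambda)$. In round $t$ the learner chooses a session $S_t$ and observes $Y_t(i)$ for $i\in S_t$. The mean $\mu\in[0,B]^m$ is unknown. The horizon $T$ and the matrix $\Lambda$ are known, and

$$\Lambda(i,i)\le\sigma^2\ \text{ for all }i,\qquad \Lambda\succeq\kappa^2\sigma^2I. \tag{1}$$

Here $\kappa\in[0,1]$, and $\kappa=0$ allows any correlation structure. Let $r_\mu(S)=\mathbb E\min_{i\in S}Y(i)$, let $S^*$ minimize it, and define

$$\Delta_S=r_\mu(S)-r_\mu(S^*),\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_{S_t},\qquad \mathrm{Reg}^*(T)=\sup_{\Lambda}\ \inf_{\text{policy}}\ \sup_{\mu}\ \mathrm{Reg}(T),$$

where $\Lambda$ ranges over (1). The letters $c,C$ denote positive absolute constants. Put

$$\Psi=\min\left\{\Big(\frac mK\Big)^{3/7}T^{4/7},\ \ \sqrt{mT},\ \ \sqrt{\frac{mT}{\kappa K}}\right\}.$$

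**THEOREM 1.** *Let $m\ge2K$ and $T\ge m/K$.*

*(a) For every $B\ge0$,*
$$\mathrm{Reg}^*(T)\le C\Big(\frac{Bm}{K}+\sigma\Psi\ln^{5/2}(mT)\Big).$$

*(b) If $B\ge2\sigma\sqrt{2\ln(16K)}$, then*
$$\mathrm{Reg}^*(T)\ge c\Big(\frac{Bm}{K}+\frac{\sigma\Psi}{\ln(16K)}\Big).$$

*(c) If $K\ge2$ and $\Delta=\min_{S\ne S^*}\Delta_S>0$, the policy of Section 3.1 satisfies*
$$\mathrm{Reg}(T)\le C\,\frac mK\left(B+\sigma\sqrt{\ln(mT)}+\sigma\ln^6(mT)\min\Big\{\Big(\frac\sigma\Delta\Big)^{4/3},\ \frac{\sigma}{\kappa\Delta}\Big\}\right).$$

The policy of Section 3.1 enumerates sessions and evaluates Gaussian integrals, so Theorem 1 makes no claim about running time. The analysis in Anonymous (n.d.) also allows a restricted family of sessions and an approximation oracle. In that setting, a simpler argument removes the whole factor $\sqrt{K\ln T}$.

**THEOREM 2.** *Let $\mathcal F$ be a family of nonempty sets of size at most $K$, of which some $t_0$ cover $[m]$, and let $S^*$ be optimal in $\mathcal F$. Suppose an oracle maps each queried vector $\mu'$ to a set $S\in\mathcal F$ with $r_{\mu'}(S)\le\alpha\min_{\mathcal F}r_{\mu'}$. Assume that $\alpha=1$, or that $\alpha>1$ and $r_\mu(S^*)\ge0$. For $T\ge m$, the policy of Section 3.2 satisfies*
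$$\mathbb E\sum_{t=1}^T\big(r_\mu(S_t)-\alpha r_\mu(S^*)\big)\le(10+6\alpha)\,\sigma\sqrt{mT}+t_0\big(B+\sigma\sqrt{2\ln K}\big).$$

By scaling, we take $\sigma=1$ from now on. It is convenient to work with maxima, so let $X=-Y$ and $\theta=-\mu$. For $A\subseteq[m]$, write $X_A$ for the subvector on $A$ and $M_A=\max_{i\in A}X_i$, with $M_\emptyset=-\infty$. Let $f_\theta(A)=\mathbb EM_A$. We abbreviate $f=f_\theta$ and $f^*=f(S^*)$, so that $\Delta_S=f^*-f(S)$.

Let $\phi$ and $\bar\Phi$ be the density and upper tail of a standard normal variable $\xi$. For $x\ge0$ we use the standard bounds $\Pr(|\xi|>x)\le e^{-x^2/2}$ and $\mathbb E(\xi-x)^+\le\phi(x)$. We also use

$$\max_{i\in A}\theta_i\le f(A)\le\max_{i\in A}\theta_i+\sqrt{2\ln|A|}. \tag{2}$$

Finally, let $Z\sim\mathcal N(0,\Lambda)$, and let $I$ and $I'$ be maximizing indices in $S$ of $\theta+Z$ and $\theta'+Z$. Evaluating each maximum at the other index gives

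$$\mathbb E[\theta'_I-\theta_I]\le f_{\theta'}(S)-f_\theta(S)\le\mathbb E[\theta'_{I'}-\theta_{I'}]. \tag{3}$$

## 3. Methodology

An informal calculation explains the exponent. Ignore logarithms, and suppose we want the mean of a module to accuracy $\varepsilon$. Borrowing one slot of a good session costs about $1/K$ per round.

If the module has conditional standard deviation below $s$ given the rest of that session, then $s^2/\varepsilon^2$ borrowed slots suffice. They cost $s^2/(K\varepsilon^2)$. Modules that cannot be predicted this well turn out to matter only when many of them occur together in a good session. They can then be sampled in parallel, at cost $1/(Ks\varepsilon)$ each. This is the main step, proved in Lemmas 5 and 6.

The two costs agree at $s=\varepsilon^{1/3}$. Balancing the total $(m/K)\varepsilon^{-4/3}$ against $T\varepsilon$ gives $(m/K)^{3/7}T^{4/7}$.

### 3.1. Rotation approach

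Assume $K\ge2$. The policy eliminates sessions in phases, in the manner of Auer and Ortner (2010). Set

$$R=4\sqrt{\ln(mT)},\qquad s_*=\max\Big\{\kappa,\Big(\frac m{KT}\Big)^{1/7}\Big\},\qquad \varepsilon_*=\sqrt{\frac{m}{Ks_*T}}.$$

First run $\lceil m/K\rceil$ sessions that cover all modules, and let $x_i$ be one observation of $X_i$. The initial *active family* is
$$\mathcal A=\{S:\ f_x(S)\ge\max_{S'}f_x(S')-2R\}.$$

Then run phases with $\varepsilon=1,\frac12,\frac14,\dots$ as long as $\varepsilon\ge R^4\varepsilon_*$ and $|\mathcal A|>1$. Afterwards, repeat any active session. The whole procedure is cut off at round $T$.

The parameters of phase $\varepsilon$ are

$$s=\max\{\kappa,\varepsilon^{1/3}\},\qquad j=\Big\lceil\frac{\varepsilon K}2\Big\rceil,\qquad b=\Big\lfloor\frac{K-1}{j}\Big\rfloor,\qquad \delta_\ell=2^{-\ell}\frac{\sqrt{\varepsilon s}}{72R^2},$$

$$J=\min\{\ell\ge0:\delta_\ell\le\varepsilon\},\qquad n=\Big\lceil\frac{R^2}{b\delta_0^2}\Big\rceil,\qquad n_\ell=\Big\lceil\frac{2R^2}{\delta_\ell^2}\Big\rceil,\qquad p_\ell=\frac{\varepsilon}{8R\delta_\ell}.$$

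Since $j\le K-1$ and $T^{-1/2}\le\varepsilon\le s\le1$, we have

$$\frac K{4j}\le b\le\frac2\varepsilon,\qquad j\le\max\{1,\varepsilon K\},\qquad J\le\log_2T\le R^2,\qquad R\ge4. \tag{4}$$

The *anchor* of a session $S$ is a member with the largest $x_i$. Fix $b$ disjoint subsets $D_1,\dots,D_b$ of $S$, each of size $j$ and none containing the anchor. Write $S^k=S\setminus D_k$.

- To *rotate* a set $V$ with $|V|\le j$ through $S$ means to run, for each $k=1,\dots,b$, a fixed session containing $S^k\cup V$ for $n$ rounds.
- A module $i\notin S$ is *explained* by $S$ if $\operatorname{Var}(X_i\mid X_{S^k})<s^2$ for at least $b/2$ values of $k$.

A phase has three steps.

**Step 1 (coarse estimates).** Split $[m]$ into $\lceil m/j\rceil$ sets of size at most $j$, and rotate each through an active session. Let $\theta^0_i$ be the mean of the $bn$ observations of $X_i$ in its own rotation. For $U\subseteq S$, define
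$$w(S,U)=\Pr_Z\Big(\max_{i\in U}(\theta^0_i+Z_i)\ge\max_{i\in S}(\theta^0_i+Z_i)-4\delta_0\Big).$$
Set $H_0=[m]$.

**Step 2 (refinement).** For each level $\ell=1,\dots,J$, start from $H_\ell=\emptyset$. While some $S\in\mathcal A$ has $w(S,S\setminus H_\ell)>p_\ell$, perform the following *pass* with that $S$.

1. Run $S$ for $n_\ell$ rounds, obtaining sample means $\bar X_S$. Set $\theta^\ell_i=\bar X_i$ for $i\in S\setminus H_\ell$.
2. Let $V$ consist of the modules outside $H_\ell$ that $S$ explains. Split $V$ into $\lceil|V|/j\rceil$ sets of size at most $j$, and rotate each through $S$.
3. For $i\in V$, consider each $k$ with $\operatorname{Var}(X_i\mid X_{S^k})<s^2$. Let $\beta_{ik}$ be a vector of regression coefficients of $X_i$ on $X_{S^k}$, computed from $\Lambda$. Let $\bar e_{ik}$ be the mean of $X_i-\beta_{ik}^\top X_{S^k}$ over the corresponding $n$ rounds. Define $\theta_i^\ell$ as the average of $\bar e_{ik}+\beta_{ik}^\top\bar X_{S^k}$ over these $k$.
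4. Add $S\cup V$ to $H_\ell$.

Since $w(S,\emptyset)=0$, every pass enlarges $H_\ell$. A level therefore has at most $m$ passes.

**Step 3 (elimination).** Set $\hat\theta_i=\theta_i^\ell$ for the largest $\ell$ with $i\in H_\ell$. Keep the sessions $S\in\mathcal A$ with $f_{\hat\theta}(S)\ge\max_{\mathcal A}f_{\hat\theta}-R\varepsilon$.

### 3.2. Index approach

This policy uses the MOSS index of Audibert and Bubeck (2009). Let $N=2T/m$ and
$$c_n=\sqrt{(4/n)\max\{0,\ln(N/n)\}}.$$
Run the $t_0$ covering sets first. In each later round, run the oracle's answer for the vector $\underline\mu_i=\hat\mu_{i,n}-c_n$. Here $n$ is the current number of observations of module $i$, and $\hat\mu_{i,n}$ is their mean.

## 4. Some special cases

### 4.1. Nested sets of modules

The first lemma bounds the value of a slot.

**LEMMA 1.** *(a) If $i_0\in A$ and $D_1,\dots,D_b$ are disjoint subsets of $A\setminus\{i_0\}$, then*
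$$\sum_k\big(f(A)-f(A\setminus D_k)\big)\le f(A)-\theta_{i_0}.$$
*(b) If $u\ge0$ and $|A|\le K+u$, then $f(A)\le f^*+u\sqrt{2\ln m}/K$.*

*Proof.* The difference $M_A-M_{A\setminus D_k}$ is positive only if $D_k$ contains every maximizer, and this happens for at most one $k$. The difference never exceeds $M_A-X_{i_0}$. Taking expectations gives (a).

For (b), the case $|A|\le K$ follows from monotonicity. If $|A|>K$, apply (a) with singletons and with $i_0$ of largest mean. By (2), some module can be deleted at a loss of at most $\sqrt{2\ln m}/K$. Repeat until $K$ modules remain. ∎

### 4.2. Several normal variables with variances bounded below

The monotonicity used in the next proof comes from the anti-concentration arguments of Nazarov (2003) and Chernozhukov et al. (2015).

**LEMMA 2.** *Let $(X_i)_{i\in U}$ be jointly normal with arbitrary means and with variances at least $s^2>0$. Let $R\ge3$ and $\tau=s/(2R)$. For every real $x$,*
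$$\Pr(M_U>x-\tau)\le\frac3\tau\,\mathbb E(M_U-x)^++|U|e^{-R^2/2}.$$

*Proof.* Assume $U\neq\emptyset$. Let $\xi_i$ be the standardization of $X_i$, and choose $t_i$ so that $X_i>x+\tau$ exactly when $\xi_i>t_i$. Let $I$ be the smallest index that maximizes $\xi_i-t_i$. Then $M_U>x+\tau$ is equivalent to $\xi_I>t_I$, and $M_U>x-\tau$ implies $\xi_I>t_I-1/R$.

Fix $i$ and write $\xi_k=\rho_k\xi_i+\zeta_k$, where $\rho_k\le1$ and $\zeta$ is independent of $\xi_i$. For fixed $\zeta$, each difference $\xi_i-\xi_k$ is nondecreasing in $\xi_i$. Hence $G_i(y)=\Pr(I=i\mid\xi_i=y)$ is nondecreasing.

For $y\le R$ we have $\phi(y)/\phi(y+1/R)\le e^{1+1/(2R^2)}\le3$. Therefore
$$\Pr\big(I=i,\ t_i-\tfrac1R<\xi_i\le R\big)\le3\int_{t_i-1/R}^\infty\phi\big(y+\tfrac1R\big)G_i\big(y+\tfrac1R\big)\,dy=3\Pr(I=i,\ \xi_i>t_i).$$
Summing over $i$ gives $\Pr(M_U>x-\tau)\le3\Pr(M_U>x+\tau)+|U|\bar\Phi(R)$. Markov's inequality finishes the proof. ∎

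### 4.3. Grouped modules

The following instances will give the lower bound. Let $Q=\sqrt{2\ln(16K)}$ and $\nu=1/(4Q)$, and fix an integer $q\in[1,K]$.

Divide the modules into $K$ groups. Of these, $K-q$ are singletons, and the other $q$ are *large* groups whose sizes differ by at most one. Since $m\ge2K$, every large group has at least $d=\max\{2,m/(2q)\}$ members.

Define $a_g\in[1,Q]$ by $\bar\Phi(a_g)=1/(16q)$ for a large group $g$, and by $\bar\Phi(a_g)=1/(16K)$ for a singleton. In each large group at most one module is *marked*. Singletons are unmarked. For $i$ in group $g$, let

$$X_i=-a_g+\eta\,\mathbb I\{i\text{ is marked}\}+\sqrt{1-h^2}\,W_g+hN_i, \tag{5}$$

where $0<\eta\le\nu/2$ and all $W_g,N_i$ are independent standard normal variables. Then all variances equal one, $\Lambda\succeq h^2I$, and $\mu\in[0,Q]^m$. We consider two cases:

- **Case I:** $0<h\le q/(1024Q^2K)$. Put $\lambda=1/(512QK)$.
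- **Case II:** $h=1$ and $q=K$. Put $\lambda=0$.

**LEMMA 3.** *If a session $S$ misses $e(S)$ groups and $z(S)$ marked modules, then in both cases*
$$\Delta_S\ge\lambda\,e(S)+\frac{\eta\,z(S)}{32q}.$$

*Proof.* On $[0,Q+\nu]$ we have $\phi(y)/\bar\Phi(y)\le1+y\le2Q$. Hence
$$\bar\Phi(a_g-\nu)\le2\bar\Phi(a_g),\qquad\bar\Phi(a_g+\nu)\ge\tfrac12\bar\Phi(a_g). \tag{6}$$
We first show that
$$\Pr(M_A\le0)\ge\tfrac12\quad\text{whenever }|A|\le2K. \tag{7}$$
In Case II this follows from (6) and a union bound. In Case I, with probability at least $7/8$ we have $N_i\le Q$ for all $i\in A$. On that event $X_i>0$ forces $W_g>a_g-\nu$, because $\eta+hQ\le\nu$. By (6), the probability that some group has $W_g>a_g-\nu$ is at most $1/4$. This proves (7).

**(a) Missing groups.** In Case II set $S'=S$. In Case I, form $S'$ by taking one module from each group as follows. From a group that meets $S$, take a member of $S$, choosing the marked module if it is in $S$. From any other group, take an unmarked module. Then $z(S')=z(S)$ and $|S'\setminus S|=|S\setminus S'|=e(S)$.

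Continue with Case I and put $A=S\cup S'$. We have
$$M_A-M_S\ge\sum_{i\in S'\setminus S}X_i^+\,\mathbb I\{M_{A\setminus\{i\}}\le0\},$$
since at most one summand is nonzero. The two factors in each summand are independent. By (6) and (7),
$$f(A)-f(S)\ge e(S)\cdot\frac{\nu}{32K}\cdot\frac12=2\lambda\,e(S).$$

Now let $i\in S\setminus S'$, and let $i'\in S'$ be in the same group. The group is large and $i$ is unmarked, so $X_i-X_{i'}\le h(N_i-N_{i'})$. The variable $X_i$ and the members of $S'$ from the other $q-1$ large groups are independent with unit variance, and none has a smaller mean than $X_i$. Thus $\Pr(X_i>M_{S'})\le1/q$, and
$$\mathbb E(X_i-M_{S'})^+\le\frac{\sqrt2\,hQ}{q}+h\,\mathbb E\big(N_i-N_{i'}-\sqrt2Q\big)^+\le\sqrt2\,h\Big(\frac Qq+\phi(Q)\Big)\le\frac{2hQ}q\le\lambda .$$
Summing over $i$ gives $f(A)-f(S')\le\lambda e(S)$. In both cases, therefore, $f(S')-f(S)\ge\lambda e(S)$.

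**(b) Missing marks.** The covariance of $X_{S'}$ is the identity. Exchange $z(S)$ unmarked members of $S'$ for the missing marked modules, staying within the same group in Case I. The covariance is unchanged, and $z(S)$ means rise by $\eta$. By (7), each exchanged module was the maximizer in $S'$ with probability at least $\frac1{16q}\cdot\frac12$. So (3) gives $f^*-f(S')\ge\eta z(S)/(32q)$. ∎

## 5. Convergence analysis

### 5.1. The rotation approach

Gaps are nonnegative, so we may analyze the phases as if they were completed even beyond round $T$. Let $\mathcal G$ be the event that $|x_i-\theta_i|\le R$ for all $i$, and that every estimate formed in every phase satisfies $|\theta_i^\ell-\theta_i|\le\delta_\ell$.

**LEMMA 4.** $\Pr(\mathcal G)\ge1-1/T$.

*Proof.* Condition on the history at the start of Step 1 or of a pass. The sessions used there are then fixed, so each resulting estimate is normal and unbiased. We claim that $\theta_i^\ell$ has variance at most $\delta_\ell^2/R^2$. For sample means this is immediate.

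Consider an explained module. By (1), its conditional variance given any set of other modules is at least $\kappa^2$. Hence $s>\kappa$, and so $s^3=\varepsilon$. The terms $\bar e_{ik}$ use disjoint rounds, and at least $b/2$ of them are averaged. Their average has variance at most
$$\frac{2s^2}{bn}\le\frac{2s^2\delta_0^2}{R^2}=\frac{2\varepsilon^2}{72^2R^6}\le\frac{\delta_\ell^2}{2R^2},$$
where we used $\delta_\ell>\varepsilon/2$ for $1\le\ell\le J$.

Next, $\operatorname{Var}(\beta_{ik}^\top X_{S^k})\le\operatorname{Var}(X_i)\le1$. So the average of the terms $\beta_{ik}^\top\bar X_{S^k}$ has variance at most $1/n_\ell\le\delta_\ell^2/(2R^2)$. The two averages are independent, which proves the claim.

Each inequality in $\mathcal G$ thus fails with probability at most $e^{-R^2/2}=(mT)^{-8}$. There are at most $m+m(1+\log_2T)^2\le2mT^2$ of them, and a union bound applies. ∎

In Lemmas 5–7, fix an outcome in $\mathcal G$ and a phase that starts with

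$$S^*\in\mathcal A\quad\text{and}\quad\Delta_S\le4R\varepsilon\ \text{ for all }S\in\mathcal A. \tag{8}$$

By (3), the first phase satisfies (8). Probabilities in these lemmas refer to a fresh vector $X=\theta+Z$.

The mean of the anchor of $S$ is within $2R$ of the largest mean in $S$. Lemma 1(a) and (2) therefore give

$$\frac1b\sum_{k=1}^b\big(f^*-f(S^k)\big)\le4R\varepsilon+\frac{3R}b\qquad\text{for all }S\in\mathcal A. \tag{9}$$

Put $\tau=s/(2R)$ and $\gamma=160R^2/s$. For $U\subseteq S$, define the event $E(S,U)=\{M_U\ge M_S-\tau/4\}$. Since $\|\theta^0-\theta\|_\infty\le\delta_0$ and $6\delta_0\le\tau/4$,

$$w(S,U)\le\Pr\big(E(S,U)\big). \tag{10}$$

The next lemma limits how often two such events occur together. If they did so often, merging the modules would produce a better set than Lemma 1(b) allows.

**LEMMA 5.** *Let $S,S'\in\mathcal A$, $U\subseteq S$ and $\emptyset\ne U'\subseteq S'\setminus S$. If $S$ explains no member of $U'$, then*
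$$\Pr\big(E(S,U)\cap E(S',U')\big)\le\gamma\Big(\varepsilon+\frac{|U|+|U'|}K\Big).$$

*Proof.* Let $E_1=\{M_{U'}>M_S-\tau\}$ and $E_2=\{M_U\ge M_{S'}+\tau/2\}$. If both events in the statement occur and $E_1$ does not, then
$$M_U\ge M_S-\tau/4\ge M_{U'}+3\tau/4\ge M_{S'}+\tau/2 .$$
So it suffices to bound $\Pr(E_1)+\Pr(E_2)$.

**(a) The first event.** Let $U'_k=\{i\in U':\operatorname{Var}(X_i\mid X_{S^k})\ge s^2\}$. Every $i\in U'$ belongs to more than $b/2$ of these sets, and $M_{S^k}\le M_S$. Hence
$$\mathbb I\{E_1\}\le\frac2b\sum_k\mathbb I\{M_{U'_k}>M_{S^k}-\tau\}.$$
Apply Lemma 2 conditionally on $X_{S^k}$, with $x=M_{S^k}$, and take expectations:
$$\Pr(M_{U'_k}>M_{S^k}-\tau)\le\frac3\tau\big(f(S^k\cup U'_k)-f(S^k)\big)+me^{-R^2/2}.$$
Lemma 1(b) gives $f(S^k\cup U_k')\le f^*+R|U'|/K$. By (4), $3/b\le12j/K\le6\varepsilon+12/K$. Also $2me^{-R^2/2}\le\varepsilon$ and $|U'|\ge1$. Together with (9), these give
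$$\Pr(E_1)\le\frac{6R}\tau\Big(10\varepsilon+\frac{13|U'|}K\Big)+\varepsilon .$$

**(b) The second event.** Markov's inequality, Lemma 1(b) and (8) give
$$\Pr(E_2)\le\frac2\tau\big(f(S'\cup U)-f(S')\big)\le\frac{2R}\tau\Big(4\varepsilon+\frac{|U|}K\Big).$$

Add the two bounds and substitute $R/\tau=2R^2/s$. ∎

**LEMMA 6.** *The number $L$ of passes at level $\ell$ satisfies $Lp_\ell^2\le5\gamma m/K$ and $L\le3m/j$.*

*Proof.* Write $p=p_\ell$ and assume $L\ge1$, so that $p<1$. Let $S_{(a)}$ be the session of pass $a$, and let $U_a$ be the set $S_{(a)}\setminus H_\ell$ at the start of that pass. The sets $U_a$ are nonempty and disjoint. For $a<a'$, the set $U_{a'}$ contains neither a member of $S_{(a)}$ nor a module explained by $S_{(a)}$. Lemma 5 therefore applies to every pair of passes.

We use the second moment method of Chung and Erdős (1952). Let $\omega$ be the expected number of events $E(S_{(a)},U_a)$ that occur. By (10), $\omega\ge Lp$. The second moment of this number is at least $\omega^2$, and $\sum_a|U_a|\le m$. Hence
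$$\omega^2\le\omega+\gamma\sum_{a\ne a'}\Big(\varepsilon+\frac{|U_a|+|U_{a'}|}K\Big)\le\omega+\gamma L\Big(\varepsilon L+\frac{2m}K\Big).$$
Multiply by $p/\omega$ and use $Lp\le\omega$ on both sides:
$$Lp^2\le1+\gamma\varepsilon L+2\gamma m/K.$$
Now $p^2\ge p_1^2=324R^2\varepsilon/s\ge2\gamma\varepsilon$. It follows that $Lp^2\le2+4\gamma m/K\le5\gamma m/K$.

In particular, $L\le5m/(2\varepsilon K)$. Since also $L\le m$, the second claim follows from (4). ∎

Define $v(y)=1/(y\max\{\kappa,y^{1/3}\})$ for $y>0$, so that $v(\varepsilon)=1/(s\varepsilon)$.

**LEMMA 7.** *The phase has regret at most $CR^9(m/K)\,v(\varepsilon)$. At its end, (8) holds with $\varepsilon/2$ in place of $\varepsilon$.*

*Proof.* **(a) Rotations.** By (9) and $b\varepsilon\le2$, one rotation costs at most $n(4R\varepsilon b+3R)\le11Rn$. The quantity $R^2/(b\delta_0^2)=72^2R^6/(b\varepsilon s)$ is at least one, so (4) gives $n\le CR^6j/(Ks\varepsilon)$.

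Step 1 uses at most $2m/j$ rotations. By Lemma 6, each level uses at most $m/j+L\le4m/j$. The rotations of Step 1, or of any one level, thus cost at most $CR^7m/(Ks\varepsilon)$.

**(b) Direct runs.** We have $n_\ell\le3R^2/\delta_\ell^2=192R^4p_\ell^2/\varepsilon^2$. By (8) and Lemma 6, the direct runs at level $\ell$ cost at most
$$4R\varepsilon\,Ln_\ell\le\frac{768R^5Lp_\ell^2}{\varepsilon}\le\frac{CR^7m}{Ks\varepsilon}.$$
There are $J\le R^2$ levels, which proves the regret bound.

**(c) Accuracy.** Fix $S\in\mathcal A$, and let $I$ be a maximizing index in $S$ of either $\theta+Z$ or $\hat\theta+Z$. Both mean vectors are within $2\delta_0$ of $\theta^0$ in every coordinate. Therefore
$$\theta^0_I+Z_I\ge\max_{i\in S}(\theta_i^0+Z_i)-4\delta_0 .$$
The stopping rule of level $\ell$ now gives $\Pr(I\notin H_\ell)\le w(S,S\setminus H_\ell)\le p_\ell$.

By the definition of $\hat\theta$, we have $|\hat\theta_I-\theta_I|\le\delta_J+\sum_{\ell=1}^J\delta_{\ell-1}\mathbb I\{I\notin H_\ell\}$. So (3) and (4) give
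$$|f_{\hat\theta}(S)-f(S)|\le\varepsilon+\sum_{\ell=1}^J2\delta_\ell p_\ell=\varepsilon+\frac{J\varepsilon}{4R}\le\frac{R\varepsilon}2 .$$
Thus $S^*$ survives Step 3, and every survivor has gap at most $2R\varepsilon$. ∎

*Proof of Theorem 1(a) and (c).* We have $\varepsilon_*\le s_*^3$, with equality if $s_*>\kappa$. Hence $s_*=\max\{\kappa,\varepsilon_*^{1/3}\}$ and
$$T\varepsilon_*=\frac mK\,v(\varepsilon_*).$$
Moreover, $k\,v(y)\le v(y/k)\le k^{4/3}v(y)$ for $k\ge1$. In particular, the sum of $v(\varepsilon)$ over the phases is at most twice its last term.

By (2), every gap is at most $B+R$. The initial sessions and the complement of $\mathcal G$ therefore contribute at most $3(B+R)m/K$ to the regret.

On $\mathcal G$, Lemma 7 applies to every phase by induction. The phases cost at most
$$CR^9\frac mK\,v(R^4\varepsilon_*)\le CR^5T\varepsilon_* .$$
The session repeated at the end is optimal or has gap at most $4R^5\varepsilon_*$. Since $m/K\le T\varepsilon_*$, we obtain
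$$\mathrm{Reg}(T)\le C\Big(\frac{Bm}K+R^5\sqrt{\frac{mT}{Ks_*}}\Big).$$

If $Ks_*>1$, then $K\ge2$ and the square root equals $\Psi$. If $Ks_*\le1$, then $T\ge mK^6$ and $\Psi=\sqrt{mT}$. In that case use Theorem 2, proved below, with $\alpha=1$ and $t_0=\lceil m/K\rceil$. This proves (a).

For (c), work again on $\mathcal G$. A phase is run only if a suboptimal session is active, which requires $4R\varepsilon\ge\Delta$. The phases thus cost at most
$$CR^9\frac mK\,v\Big(\frac\Delta{4R}\Big)\le CR^{31/3}\frac mK\,v(\Delta).$$
The remaining rounds cost nothing if $|\mathcal A|=1$. Otherwise $\Delta\le4R^5\varepsilon_*$, and they cost at most $4R^5(m/K)v(\varepsilon_*)\le CR^{35/3}(m/K)v(\Delta)$. Both powers of $R$ are at most $C\ln^6(mT)$. ∎

### 5.2. The index approach

We use Lemma 9.3 of Lattimore and Szepesvári (2020). It states that if $\bar\xi_n$ is the mean of the first $n$ terms of an independent, centered, 1-subgaussian sequence and $N>1$, then
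$$\Pr(\exists n\ge1:\ \bar\xi_n+c_n+y\le0)\le\frac{15}{Ny^2}\qquad\text{for all }y>0. \tag{11}$$

*Proof of Theorem 2.* The covering sets cost at most $t_0(B+\sqrt{2\ln K})$ by (2). In each later round, the oracle guarantee gives
$$r_\mu(S_t)-\alpha r_\mu(S^*)\le\big[r_\mu(S_t)-r_{\underline\mu}(S_t)\big]+\alpha\big[r_{\underline\mu}(S^*)-r_\mu(S^*)\big].$$
Each set is chosen before its scores are drawn. So the successive observations of any one module are i.i.d., and we extend them to an infinite i.i.d. sequence.

**(a) The first term.** By (3), it is at most $\max_{i\in S_t}(\mu_i-\underline\mu_i)$. A module $i$ is selected with observation count $n$ at most once. The sum over rounds is therefore at most
$$\frac T{\sqrt N}+\sum_{i=1}^m\sum_{n\ge1}\Big[c_n+\big(\mu_i-\hat\mu_{i,n}-N^{-1/2}\big)^+\Big].$$
Comparison with integrals gives
$$\sum_nc_n\le2\sqrt{2\pi N},\qquad \sum_n\mathbb E\big(\mu_i-\hat\mu_{i,n}-N^{-1/2}\big)^+\le\sum_n\frac{\phi(\sqrt{n/N})}{\sqrt n}\le\sqrt N.$$
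With $N=2T/m$, the expected total is at most $10\sqrt{mT}$.

**(b) The second term.** Let $\pi_i$ be the probability under $\mu$ that $i$ has the lowest score in $S^*$, with ties broken by index. These weights are deterministic and sum to one. By (3), the bracket is at most $\sum_i\pi_iO_i$, where $O_i=\sup_n(\hat\mu_{i,n}-c_n-\mu_i)^+$. Integrating (11) gives $\mathbb EO_i\le2\sqrt{15/N}$. The expected total is at most $\alpha\sqrt{30mT}\le6\alpha\sqrt{mT}$. ∎

### 5.3. The lower bound

In the instances (5), comparing two members of a group in one session is very informative. In Case I, however, it forces the learner to omit another group. The next lemma combines this trade-off with the change-of-measure argument of Auer et al. (2002).

**LEMMA 8.** *Suppose in addition that $\eta\le\frac14\sqrt{d/T}$. For every policy there is a marking under which the regret is at least $\min\{\eta T/768,\ \lambda qh^2T/8\}$ in Case I, and at least $\eta T/768$ in Case II.*

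*Proof.* Treat the large groups independently. Leave each unmarked with probability $3/4$, and otherwise mark a uniformly chosen member. Let $\mathcal R$ be the regret averaged over this prior. In Case I we may assume $\mathcal R\le\lambda qh^2T/8$.

Let $P_{g,0}$ be the law of the history given that group $g$ is unmarked. Let $P_{g,i}$ be its law given that $i\in g$ is marked. For nonnegative variables, $\mathbb E_{g,0}\le\frac43\mathbb E$, where $\mathbb E$ includes the prior.

Let $T_i$ count the rounds whose session contains $i$. Let $T_i'$ count those in which it also contains another member of the same group. Put
$$F_i=(T_i-T_i')+T_i'/h^2\ \ge\ T_i .$$
Given the other scores of a session, $X_i$ has conditional variance one if no other member of its group is present, and at least $h^2$ otherwise. Apply the chain rule for relative entropy with the other groups' marks fixed, and then average over those marks by convexity. This gives
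$$\mathrm{KL}(P_{g,0}\,\|\,P_{g,i})\le\tfrac12\eta^2\,\mathbb E_{g,0}F_i. \tag{12}$$

We claim that
$$\sum_{g\text{ large}}\ \sum_{i\in g}\mathbb E_{g,0}F_i\le\tfrac43qT. \tag{13}$$
In Case II this holds because $F_i=T_i$ and $\sum_iT_i=qT$. In Case I, we have $\sum_{i\in g}(T_i-T_i')\le T$ for each $g$, and $\sum_iT_i'\le2\sum_te(S_t)$. By Lemma 3, the left side of (13) is at most $qT+8\mathcal R/(3\lambda h^2)\le\frac43qT$.

Pinsker's inequality and (12) give
$$\frac{\mathbb E_{g,i}T_i}T\le\frac{\mathbb E_{g,0}F_i}T+\frac\eta2\sqrt{\mathbb E_{g,0}F_i}.$$
Average over a uniform large group $g$ and a uniform $i\in g$. Each pair has weight at most $1/(qd)$. By (13) and Jensen's inequality, the average is at most
$$\frac4{3d}+\eta\sqrt{\frac T{3d}}\le\frac23+\frac1{4\sqrt3}<\frac56 .$$
Hence $\mathbb E\sum_tz(S_t)\ge q\cdot\frac14\cdot\frac T6$, and Lemma 3 gives $\mathcal R\ge\eta T/768$. ∎

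*Proof of Theorem 1(b).* Let $s=\max\{1/K,s_*\}\le1$. Then $\Psi=\sqrt{mT/(Ks)}$ and $s^7\ge m/(KT)$.

If $1024Q^2s\le1$, use Case I with $h=s$ and $q=\lceil1024Q^2Ks\rceil$. Otherwise use Case II. In both cases $h\ge\kappa$ and $Q\le B$, so the instances are admissible, and
$$m/T\le Ks\le q\le1025\,Q^2Ks .$$
Choose $\eta=\frac1{8Q}\sqrt{m/(qT)}$. Then $\eta\le\nu/2$, $\eta\le\frac14\sqrt{d/T}$, and $\eta T\ge c\Psi/Q^2$. In Case I we also have
$$\lambda qh^2T/8\ge Qs^3T/4\ge\Psi/2,$$
where the last step uses $s^7\ge m/(KT)$. Lemma 8 now gives $\mathrm{Reg}^*(T)\ge c\Psi/\ln(16K)$.

The term $Bm/K$ comes from a standard search argument, as in Guan (2026). Take $\Lambda=I$. Give one uniformly chosen module mean score $0$ and all others mean score $B$. By (2), a session that misses this module has gap at least $B/2$.

Until the module is selected, the history is distributed as if all means were $B$. So the first $t$ sessions all miss it with probability at least $1-tK/m$. Summing over $t\le\lfloor m/(2K)\rfloor$ gives $\mathrm{Reg}^*(T)\ge Bm/(16K)$. Averaging the two lower bounds proves (b). ∎

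For long horizons the logarithmic factors disappear. Suppose $\kappa=0$, $B\ge2Q$ and $T\ge mK^6Q^{10}$. Apply Lemma 8 in Case I with $q=1$, $h=1/(1024Q^2K)$ and $\eta=\sqrt{m/(32T)}$. It gives a lower bound $c\sqrt{mT}$. With the search bound and Theorem 2, the minimax regret in this range is $\Theta(Bm/K+\sigma\sqrt{mT})$ in the original units.

## References

Anonymous (n.d.) Module design for pilots training with full flight simulator. Manuscript submitted to *Operations Research*.

Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *Conference on Learning Theory*.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Auer P, Ortner R (2010) UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica* 61:55–65.

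Bhaskara A, Gollapudi S, Im S, Kollias K, Munagala K (2023) Online learning and bandits with queried hints. *Innovations in Theoretical Computer Science*. arXiv:2211.02703.

Chen W, Hu W, Li F, Li J, Liu Y, Lu P (2016) Combinatorial multi-armed bandit with general reward functions. *Advances in Neural Information Processing Systems*. arXiv:1610.06603.

Chen W, Wang Y, Yuan Y (2013) Combinatorial multi-armed bandit: General framework and applications. *International Conference on Machine Learning*.

Chernozhukov V, Chetverikov D, Kato K (2015) Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162:47–70.

Chung KL, Erdős P (1952) On the application of the Borel–Cantelli lemma. *Transactions of the American Mathematical Society* 72:179–186.

Degenne R, Perchet V (2016) Combinatorial semi-bandit with known covariance. *Advances in Neural Information Processing Systems*. arXiv:1612.01859.

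Guan Y (2026) Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248.

Hu T, Ghuge R (2026) Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

Kveton B, Wen Z, Ashkan A, Szepesvári C (2015) Tight regret bounds for stochastic combinatorial semi-bandits. *Artificial Intelligence and Statistics*. arXiv:1410.0949.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Liu X, Zuo J, Wang S, Joe-Wong C, Lui JCS, Chen W (2022) Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *Advances in Neural Information Processing Systems*. arXiv:2208.14837.

Merlis N, Mannor S (2019) Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *Conference on Learning Theory*. arXiv:1905.03125.

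Nazarov F (2003) On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 169–187.

Saad EM, Blanchard G, Verzelen N (2023) Covariance adaptive best arm identification. arXiv:2306.02630.

Verma A, Hanawal MK (2021) Stochastic multi-armed bandits with control variates. arXiv:2105.03962.

Xie J, Frazier PI, Chick SE (2016) Bayesian optimization via simulation with pairwise sampling and correlated prior beliefs. *Operations Research* 64(2):542–559.
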